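\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\begin{document}

\title{Recovering the Hidden Units of a Kernel-Expanded Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the kernel-expanded neural network of Sun and Liang, each unit of the first hidden layer is an unknown function from the reproducing kernel Hilbert space of a universal kernel. A single such unit can imitate any output of the network to arbitrary accuracy, so one would not expect the data to tell the units apart. We show that they do for the radial basis function (RBF) kernel and the tanh activation. If no unit is redundant, the regression function determines the depth, the widths, all weights and all first-layer functions, up to order and signs. We also find how fast they can be learned from $n$ noisy observations. At every depth, the minimax rate is
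\[
n^{-1/2+\Theta(\log\log\log n/\log\log n)},
\]
and norm-constrained least squares attains it. The upper bound comes from a stability inequality that converts the prediction error of any norm-bounded fit into an error bound for its hidden units. Universality of the kernel is not enough: with a Laplace or Mat\'ern kernel, no network is identifiable.
\end{abstract}

\section{Introduction}

Statistical statements about the inside of a neural network make sense only if the inside is determined by the distribution of the data. This issue is acute for the kernel-expanded neural network (KNN) of \citet{SunLiang2022}, which replaces each affine unit of the first hidden layer by a function from a reproducing kernel Hilbert space (RKHS). They train it through a stochastic version, the K-StoNet, and state their consistency results for the parameters themselves. These results rest on their Assumption 3: the expected log-likelihood has a well-separated maximizer, which is unique up to loss-invariant transformations such as permutations and sign changes. They do not examine which transformations of a KNN are loss-invariant, or how well the maximizer is separated.

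For tanh networks with an affine first layer, both questions have been answered. Identifiability was proved by \citet{Sussmann1992} for one hidden layer, by \citet{Fefferman1994} for generic deep networks, and by \citet{VlacicB2021} for all deep networks without redundant units. \citet{Fukumizu1996} showed that the Fisher information of an irreducible shallow network is nonsingular. Recently, \citet{GrohsT2026} proved the corresponding full-rank property at every depth, which makes the parameters a locally Lipschitz function of the regression function. Generic analytic activations and polynomial activations are treated by \citet{Zhang2024} and \citet{Kohn2026}, respectively. All these results concern finitely many unknown parameters. For deep kernel models, a representer theorem is available \citep{Bohn2019}, but we know of no result that recovers the inner functions.

There is good reason to expect a negative answer for the KNN. In
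\[
F=a_1\tanh g_1+a_2\tanh g_2,
\]
one observed function must determine two unknown ones. Any small change of $g_1$, $a_1$ or $a_2$ can be compensated by a continuous change of $g_2$, and the RKHS is dense in the continuous functions.

We prove that for the RBF kernel the compensation is never exact, and we determine how close it can come. Theorem \ref{thm:id} gives identifiability at every depth and width, with no genericity condition. Theorem \ref{thm:stab} shows that, within a ball of the RKHS, prediction error $\varepsilon$ forces an error of at most $\varepsilon^{1-o(1)}$ in every hidden unit. Theorem \ref{thm:rate} gives the minimax rate, including the order of the $o(1)$ term. {\it Thus the hidden units of a KNN, although each is a universal approximator, can be estimated faster than $n^{-1/2+\eta}$ for every $\eta>0$, but not within any power of $\log n$ of the parametric rate.}

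The earlier proofs for tanh networks follow the complex poles of the neurons, starting from the explicit poles of an affine unit, and obtain stability from finite dimensionality. Neither starting point is available here. We instead place a hypothetical sequence of near-counterexamples in a differential field in which its small errors become exactly zero. The field is a quotient of ``moderate'' by ``negligible'' sequences, a device from the theory of generalized functions \citep{TodorovV2008}. Within it we use classical arguments on exponentials and logarithmic derivatives \citep{Kolchin1968,Rosenlicht1972}. We also borrow the idea of isolating one neuron by a pole that the others do not share; see \citet{Fefferman1994}, \citet{VlacicB2021} and Lemma 3.2 of \citet{GrohsT2026}. The main new analytic step is Lemma \ref{lem:key}, which makes this algebra valid at the scale of the minimax rate.

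Section \ref{sec:id} defines the model and states the identifiability theorem. Section \ref{sec:rate} treats stability and estimation. Section \ref{sec:ex} gives three examples that mark the limits of the results, and Section \ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

\section{Identifiability of the Kernel-Expanded Neural Network}\label{sec:id}

\subsection{The Model}

Let $\cH$ be the real RKHS of the RBF kernel $\exp(-\gamma|x-x'|^2)$ on $\R^p$, where $\gamma>0$. By \citet{Steinwart2006}, it consists of the functions
\begin{equation}\label{eq:rkhs}
u(x)=e^{-\gamma|x|^2}\sum_{\alpha}c_\alpha x^\alpha
\quad\text{with}\quad
\|u\|_{\cH}^2=\sum_\alpha \frac{\alpha!}{(2\gamma)^{|\alpha|}}\,c_\alpha^2<\infty,
\end{equation}
where $\alpha$ runs over multi-indices. By the Cauchy--Schwarz inequality, $u$ extends to an entire function with
\begin{equation}\label{eq:growth}
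|u(\zeta)|\le \|u\|_{\cH}\,e^{2\gamma|\operatorname{Im}\zeta|^2},\qquad \zeta\in\C^p.
\end{equation}
On $\R^p$ it vanishes at infinity, being a uniform limit of finite kernel expansions.

A KNN with $h\ge1$ hidden layers of widths $m_1,\dots,m_h$ and with $m_{h+1}$ outputs is given by
\begin{equation}\label{eq:knn}
\begin{split}
z_1&=(g_1,\dots,g_{m_1})^T,\qquad g_j=b_{1,j}+u_j,\quad b_{1,j}\in\R,\ u_j\in\cH,\\
z_i&=b_i+w_i\tanh(z_{i-1}),\qquad i=2,\dots,h+1,
\end{split}
\end{equation}
where $b_i\in\R^{m_i}$, $w_i\in\R^{m_i\times m_{i-1}}$, and tanh acts coordinatewise. We write $\theta$ for the collection of parameters and $F_\theta=z_{h+1}$ for the regression function. The widths need not be pyramidal. A sigmoid network takes the form \eqref{eq:knn} after an invertible linear change of parameters.

Two networks are {\it equivalent} if one is obtained from the other by permuting units within hidden layers and by changing the signs of some pre-activations together with their outgoing weights. Equivalent networks have the same regression function.

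\subsection{The Regression Function Determines the Network}

We call a network {\it irreducible} if it satisfies the following condition.

\begin{assump}\label{ass:irr}
(i) Each $g_j$ is nonconstant, and $g_j\ne\pm g_l$ for $j\ne l$;
(ii) for $2\le i\le h$, no row of $w_i$ is zero, and no two rows of $[w_i,b_i]$ are equal or opposite;
(iii) for $2\le i\le h+1$, no column of $w_i$ is zero.
\end{assump}

Assumption \ref{ass:irr} only excludes visible redundancy. If it fails, a unit can be removed without changing $F_\theta$: a constant unit is absorbed into the next bias, two units that agree up to sign are merged, or a unit with no outgoing weight is dropped. In each case a continuum of parameters gives the same function, so the assumption is necessary for identifiability. It is also sufficient.

\begin{theorem}\label{thm:id}
Let $\theta$ and $\theta'$ be irreducible KNNs of any depths and widths. If $F_\theta=F_{\theta'}$ on a set of positive Lebesgue measure, then they have the same depth and widths and are equivalent. The conclusion also holds if $\theta'$, instead of being assumed irreducible, has at most as many hidden units as $\theta$.
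\end{theorem}

The smallest case shows where the rigidity comes from. If $F=b+a\tanh g$ with $g$ entire and nonconstant, then $F$ is meromorphic and omits the values $b\pm a$. By Picard's theorem it omits no others, so $F$ determines $b$ and $|a|$, and hence $g$ up to sign. The general case is proved in Appendix \ref{app:id}.

\section{Recovery of the Hidden Units}\label{sec:rate}

\subsection{From Prediction Error to Parameter Error}

\begin{assump}\label{ass:data}
(i) The input $X$ takes values in a compact set $\cX\subset\R^p$, and its law $P_X$ dominates a positive multiple of Lebesgue measure on some cube $\cC\subset\cX$;
(ii) the data are $n$ independent copies of $(X,Y)$, where $Y=F_{\theta^*}(X)+e$ and $e\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$.
\end{assump}

Cubes are always closed and of positive volume. Since $\cH$ is translation invariant, we take $\cC$ to be centered at the origin.

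Fix an architecture and $R>0$. Let $\Theta$ be the set of networks with $\|u_j\|_{\cH}\le R$ for all $j$ and with all weights and biases in $[-R,R]$. Define
\[
d_0(\theta,\theta')=\max\Big\{\max_j\sup_{\cX}|g_j-g_j'|,\ \max_{i\ge2}\big|[w_i,b_i]-[w_i',b_i']\big|_\infty\Big\},
\]
where $|\cdot|_\infty$ is the largest absolute entry. Let $d(\theta,\theta')$ be the minimum of $d_0(\theta,\cdot)$ over the networks equivalent to $\theta'$. On $\Theta$, every hidden unit and the output are Lipschitz in $d_0$, uniformly over $\cX$.

By weak compactness of balls in $\cH$, \eqref{eq:growth} and Montel's theorem, $(\Theta,d_0)$ is compact, and convergence in $d_0$ implies locally uniform convergence of the $g_j$ on $\C^p$. The irreducible networks form an open subset of $\Theta$. Throughout, $\Theta_0\subset\Theta$ is a compact set of irreducible networks, for example a small closed ball around any one of them. For large $t$, put
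\[
\kappa(t)=\frac{\log\log\log t}{\log\log t}.
\]

\begin{theorem}\label{thm:stab}
Under Assumption \ref{ass:data}-(i), there are constants $C,\varepsilon_0>0$ such that, for all $\theta^*\in\Theta_0$, $\theta\in\Theta$ and $0<\varepsilon\le\varepsilon_0$,
\[
\|F_\theta-F_{\theta^*}\|_{L^2(P_X)}\le\varepsilon
\quad\Longrightarrow\quad
d(\theta,\theta^*)\le\varepsilon^{\,1-C\kappa(1/\varepsilon)}.
\]
\end{theorem}

Under Assumption \ref{ass:data}, the expected log-likelihood at $\theta$ falls short of its maximum by $\|F_\theta-F_{\theta^*}\|^2_{L^2(P_X)}/(2\sigma^2)$. Theorems \ref{thm:id} and \ref{thm:stab} therefore establish Assumption 3 of \citet{SunLiang2022}, in the distance $d$, for every correctly specified irreducible tanh KNN. They show that permutations and sign changes are the only transformations needed, and they quantify the separation. Theorem \ref{thm:stab} is deterministic, so it applies to any training algorithm whose output lies in $\Theta$.

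\subsection{The Minimax Rate}

\begin{theorem}\label{thm:rate}
Suppose Assumption \ref{ass:data} holds.
\begin{itemize}
\item[(i)] Let $\hat\theta_n$ minimize the residual sum of squares over $\Theta$. For some constant $C$,
\[
\sup_{\theta^*\in\Theta_0}P_{\theta^*}\big\{d(\hat\theta_n,\theta^*)>n^{-1/2+C\kappa(n)}\big\}\to0 .
\]
\item[(ii)] Suppose $\Theta_0$ contains a neighborhood in $\Theta$ of a network $\theta^\circ$ with $\|u_1^\circ\|_{\cH}<R$. For every $0<c<1/2$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\theta^*\in\Theta_0}P_{\theta^*}\big\{d(\tilde\theta_n,\theta^*)\ge n^{-1/2+c\kappa(n)}\big\}\ge\frac12,
\]
where the infimum is over all estimators. The same bound holds for estimating only the first-layer functions, up to order and signs, or only the Frobenius norm of $w_2$.
\end{itemize}
\end{theorem}

The factor $n^{c\kappa(n)}$ grows faster than every power of $\log n$. By comparison, the proof shows that $F_{\hat\theta_n}$ has error $O_p(n^{-1/2}(\log n)^{(p+1)/2})$. Recovery is thus strictly harder than prediction, and even the finite-dimensional parameter $w_2$ has no locally uniformly root-$n$ consistent estimator. Yet the leading exponent is $1/2$ for all depths, widths and input dimensions.

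The architecture need not be known in advance.

\begin{corollary}\label{cor:arch}
Suppose Assumption \ref{ass:data} holds, and fix a finite list of architectures that includes the true one. For each, minimize the residual sum of squares over the corresponding set $\Theta$. Among the architectures whose minimum is within $\sqrt n$ of the smallest, select one with the fewest hidden units. Then the true architecture is selected with probability tending to one, uniformly over $\theta^*\in\Theta_0$.
\end{corollary}

\section{Illustrative Examples}\label{sec:ex}

The following examples show that the kernel, the norm bound and the activation each matter.

\subsection{Other universal kernels}

The RKHS of a Laplace or Mat\'ern kernel is a Sobolev space $H^s(\R^p)$ with $s>p/2$. If $G$ is smooth with $G(0)=0$, then $u\mapsto G(u)$ maps this space into itself \citep[Theorem 2.87]{Bahouri2011}. Take any network over such a kernel and any $a\in(0,1)$. Then $\operatorname{artanh}(a\tanh g_1)$ is again a constant plus an element of the RKHS. Using it in place of $g_1$, and dividing the first column of $w_2$ by $a$, leaves the regression function unchanged. So no network is identifiable, although these kernels are universal.

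\subsection{No bound on the RKHS norm}

Let $F$ be the regression function of any RBF network with one output, and let $A>\sup_{\cX}|F|$. By universality, some sequence $u_\nu\in\cH$ converges to $\operatorname{artanh}(F/A)$ uniformly on $\cX$. The one-unit networks $A\tanh u_\nu$ then converge to $F$, whatever the value of $A$. Hence Theorem \ref{thm:stab} fails without a norm bound, even for one unit.

\subsection{The softplus activation}

For $\psi(t)=\log(1+e^t)$ we have $\psi(\psi(g))=\log2+\psi(g-\log 2)$. A softplus network with two hidden layers can therefore coincide with a network with one, and Theorem \ref{thm:id} does not extend to this activation as stated.

\section{Discussion}\label{sec:disc}

The RBF kernel is flexible enough to approximate every continuous function on a compact set, and rigid enough to make each hidden unit of a tanh KNN a well-defined statistical object. The price of the infinite-dimensional first layer is the factor $n^{\Theta(\kappa(n))}$ in the rate.

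The results are asymptotic, and $\kappa(n)$ decays very slowly. The constants in the upper bounds come from a proof by contradiction and are not explicit. We have not determined the best constant in front of $\kappa(n)$, which may depend on the architecture. We also make no claim that least squares can be computed efficiently, or that the training algorithm of K-StoNet attains the rate. By Theorem \ref{thm:stab}, the latter would follow from a norm bound on its output together with a prediction error within logarithmic factors of $n^{-1/2}$.

\appendix
\section{Appendix}

\subsection{Polynomial Estimates}

Let $\|f\|_r$ be the supremum of $|f|$ on the polydisc $\Delta_r=\{\zeta\in\C^p:\max_l|\zeta_l|\le r\}$. A bound on $\|f\|_r$ includes the assertion that $f$ is holomorphic near $\Delta_r$. Let $T_qf$ be the Taylor polynomial of $f$ at the origin of total degree $q$. For any polynomial $P$ of degree at most $q$, we have the standard estimates
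\begin{align}
\|f-T_qf\|_s&\le (s/r)^q\|f\|_r &&(s\le r/2),\label{eq:taylor}\\
\|P\|_r&\le (r/s)^q\|P\|_s &&(s\le r),\label{eq:bern}\\
\|P\|_s&\le C_0^{q+1}s^{-p/2}\|P\|_{L^2([-s,s]^p)},\label{eq:leg}
\end{align}
where $C_0\ge1$ depends only on $p$. The first two follow from Cauchy's inequality and the maximum principle on complex lines through the origin. The third follows by expanding $P$ in Legendre polynomials. Translating \eqref{eq:bern} and \eqref{eq:leg} shows that, for every real cube $\cC'$,
\begin{equation}\label{eq:cube}
\|P\|_1\le C(\cC')^{q+1}\sup_{\cC'}|P|.
\end{equation}

\subsection{A Differential Field of Sequences}\label{app:field}

Fix a sequence $L=L_\nu\to\infty$. We usually suppress the index $\nu$, and we ignore finitely many of its values. Put
\[
\Lambda=\frac{L\log\log L}{\log L},\qquad k=\Big\lceil\frac{10L}{\log L}\Big\rceil,\qquad \rho=(\log L)^3 .
\]
Then $k\log\rho=O(\Lambda)$ and $\Lambda=o(L)$. Suppose $v_\nu=c_\nu+u_\nu$, where $|c_\nu|$ and $\|u_\nu\|_{\cH}$ are bounded. Since $4\rho\le k^{1/4}$ eventually, \eqref{eq:growth} and \eqref{eq:taylor} with $r=\sqrt k$ give
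\begin{equation}\label{eq:trunc}
\|v-T_kv\|_{4\rho}\le e^{O(k)}k^{-k/4}\le e^{-2L}\qquad\text{for large }\nu .
\end{equation}

Fix a free ultrafilter on the indices. A statement holds {\it for most} $\nu$ if the set where it holds belongs to the ultrafilter. Thus statements true for all large $\nu$ hold for most $\nu$, finitely many statements that hold for most $\nu$ do so simultaneously, and exactly one of a statement and its negation holds for most $\nu$.

A sequence $f=(f_\nu)$ of holomorphic germs at $0\in\C^p$ is called
\begin{itemize}
\item {\it moderate} if there are $r,C>0$ such that $\|f_\nu\|_r\le e^{C\Lambda}$ for most $\nu$;
\item {\it negligible} if there is $r>0$ such that, for every $C$, $\|f_\nu\|_r\le e^{-C\Lambda}$ for most $\nu$.
\end{itemize}
The moderate sequences form a ring, in which the negligible ones form a proper ideal. By Cauchy's inequality, both are stable under $D=\partial/\partial x_1$.

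\begin{lemma}\label{lem:field}
(i) The ideal of negligible sequences is prime.
(ii) Let $f$ be a moderate sequence of real analytic functions on $\R^p$. If, for every $C$, $\|f_\nu\|_{L^2(\cC)}\le e^{-C\Lambda}$ for most $\nu$, then $f$ is negligible.
\end{lemma}

\begin{proof}
(i) Let $f,g$ be moderate and $fg$ negligible, with a common radius $r$. After multiplying by the invertible sequence $e^{-C\Lambda}$, we may assume $\|f\|_r,\|g\|_r\le1$. Let $\mu(f)$ be the mean of $\log|f|$ over the torus $|\zeta_1|=\dots=|\zeta_p|=r$. Then $\mu(f)+\mu(g)\le\log\|fg\|_r$. So one of the two sequences, say $f$, satisfies $\mu(f)\le\frac12\log\|fg\|_r$ for most $\nu$. The function $\log|f|$ is nonpositive and subharmonic in each variable, and the Poisson kernel of a disc is at least $1/3$ at points within half its radius. Hence $\log\|f\|_{r/2}\le3^{-p}\mu(f)$, and $f$ is negligible.

(ii) Let $\|f\|_r\le e^{C_1\Lambda}$, and fix $s\le r/(2C_0)$ with $[-s,s]^p\subset\cC$. For any $A>0$, put $q=\lceil A\Lambda\rceil$. By \eqref{eq:taylor}, $\eta:=\|f-T_qf\|_s\le e^{C_1\Lambda}(2C_0)^{-q}$. By \eqref{eq:leg}, for most $\nu$,
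\[
\|f\|_s\le\eta+C_0^{q+1}\big(s^{-p/2}\|f\|_{L^2(\cC)}+2^{p/2}\eta\big)=O\big(e^{C_1\Lambda}2^{-A\Lambda}\big).
\]
Since $A$ is arbitrary, $f$ is negligible.
\end{proof}

Let $\M$ be the field of fractions of the quotient ring. It contains $\C$ and carries the derivation $D$. A sequence that converges uniformly near the origin to a nonzero function is nonzero in $\M$.

Call a moderate sequence of polynomials of degree $O(k)$ {\it short}. The short sequences form a ring, and their quotients form a $D$-stable subfield $\F_0\subset\M$ containing all bounded scalar sequences. A {\it logarithmic derivative in} a subfield $\F$ is an element $Dy/y$ with $y\in\F\setminus\{0\}$.

\begin{lemma}\label{lem:key}
Let $v_\nu=c_\nu+u_\nu$, where $|c_\nu|$ and $\|u_\nu\|_{\cH}$ are bounded. Then $v\in\F_0$. If $v_\nu$ converges locally uniformly on $\C^p$ to a nonconstant element of $\R+\cH$, then $Dv$ is not a logarithmic derivative in $\F_0$.
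\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, $v=T_kv$ in $\M$, which gives the first claim.

For the second, the limit is nonconstant and tends to a constant at infinity in $\R^p$, so its derivative in $x_1$ is not identically zero. Hence there are a real cube $\cC'$ and $c_0>0$ such that
\begin{equation}\label{eq:slope}
|Dv_\nu|\ge c_0\quad\text{on }\cC'\text{ for large }\nu.
\end{equation}
By \eqref{eq:growth}, there is also a constant $M$ with $|v_\nu|\le M$ on $\R^p$.

Suppose $Dv=DA/A-DB/B$ in $\M$, where $A,B$ are short and not negligible. Then
\[
S=AB\,DT_kv-(B\,DA-A\,DB)
\]
is short and negligible. By \eqref{eq:bern} and $k\log\rho=O(\Lambda)$, for every $C$,
\begin{equation}\label{eq:S}
\|S\|_{2\rho}\le e^{-C\Lambda}\quad\text{for most }\nu.
\end{equation}
By Lemma \ref{lem:field}-(i), $AB$ is not negligible. By \eqref{eq:cube}, there are therefore a constant $C_1$ and, for most $\nu$, a point $(\xi,x')\in\cC'\subset\R\times\R^{p-1}$ at which $|AB|\ge e^{-C_1\Lambda}$. For these $\nu$, restrict all functions to the complex line $\zeta\mapsto(\zeta,x')$. Let $\zeta_1,\dots,\zeta_J$ be the zeros of $AB$ on this line, with multiplicity, so that $J=O(k)$.

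We claim that some $s\in[\rho,2\rho]$ satisfies
\[
\big|s-|\zeta_j|\big|\ge\frac{\rho}{8J}\ \text{ for all }j,
\qquad
\sum_{j=1}^J\log\Big(1+\frac{3\rho}{|s-|\zeta_j||}\Big)\le6J .
\]
This is vacuous if $J=0$. Otherwise draw $s$ uniformly. The first condition fails with probability at most $1/4$. Each summand in the second has mean at most $\int_{-1/2}^{1/2}\log(1+3/|t|)\,dt<3$, so the second fails with probability at most $1/2$. This proves the claim.

For $|\zeta|=s$ and large $\nu$, we have $|\xi-\zeta_j|\le|\zeta-\zeta_j|+3\rho$. Factoring $A$ and $B$ gives, on this circle,
\[
|AB|\ge e^{-6J-C_1\Lambda},\qquad |DA/A|+|DB/B|\le 8J^2/\rho .
\]
Divide $S$ by $AB$, and use \eqref{eq:S}, \eqref{eq:trunc} and Cauchy's inequality. For most $\nu$ we obtain $|Dv|\le8J^2/\rho+2$ on the circle, and hence inside it. Integrating from $0$,
\[
|v(\zeta,x')|\le M+8J^2+2\rho\le L^2\qquad\text{for }|\zeta|\le\rho .
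\]

Let $P$ be the Taylor polynomial of $v(\cdot,x')$ of degree $q=\lceil2\log_2L\rceil$. By \eqref{eq:taylor}, $|v-P|\le1$ for $|\zeta|\le\rho/2$. In particular, $|P|\le M+1$ on $[-\rho/2,\rho/2]$. Markov's inequality for the derivative of a polynomial, and Cauchy's inequality for $v-P$, give
\[
|Dv(\xi,x')|\le\frac{2q^2(M+1)+4}{\rho}=O(1/\log L).
\]
This contradicts \eqref{eq:slope}.
\end{proof}

\subsection{Independence of the Hidden Units}\label{app:ind}

Consider a sequence of networks that converges in some set $\Theta$. Its pre-activations $z_{i,j}$ are sequences of germs. Their limits $\bar z_{i,j}$ are real at the origin, and tanh is holomorphic near $\R$. So all $z_{i,j}$ and $\tanh z_{i,j}$ converge uniformly on a common polydisc and define elements of $\M$. Put
\[
\F_i=\F_{i-1}\big(e^{2z_{i,1}},\dots,e^{2z_{i,m_i}}\big),\qquad i=1,\dots,h,
\]
with exponentials taken termwise. By Lemma \ref{lem:key} and induction, $z_{i,j}\in\F_{i-1}$, $\tanh z_{i,j}\in\F_i$, and $\F_i$ is $D$-stable. Call layer $i$ {\it separated} if the functions $\bar z_{i,j}$ are nonconstant and distinct up to sign.

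\begin{lemma}\label{lem:ind}
If layers $1,\dots,i$ are separated, then the elements $1$, $\tanh z_{i,j}$ and $\tanh^2z_{i,j}$, $1\le j\le m_i$, are linearly independent over $\F_{i-1}$.
\end{lemma}

\begin{proof}
Let $V_i$ be the $\Q$-span of the sequences $z_{i,1},\dots,z_{i,m_i}$, and consider the statement
\begin{quote}
$(\mathrm N_i)$: if $v\in V_i$ has a nonconstant limit, then $Dv$ is not a logarithmic derivative in $\F_{i-1}$.
\end{quote}
Lemma \ref{lem:key} gives $(\mathrm N_1)$. Assuming $(\mathrm N_i)$ and that layer $i$ is separated, we prove the independence at layer $i$, and also $(\mathrm N_{i+1})$. Write $\F=\F_{i-1}$ and $z_l=z_{i,l}$. Steps 1--3 apply to any nonempty set $I\subset\{1,\dots,m_i\}$.

{\it Step 1: a coordinate.} No $z_l$ has a constant limit. So there is a $\Q$-linear map $\lambda:V_i\to\Q$ that vanishes on all elements with a constant limit and makes every $N_l=\lambda(2z_l)$ a nonzero integer. Choose $j\in I$ with $|N_j|$ maximal. After a possible change of sign of $\lambda$, we have $N:=N_j>0$. Put
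\[
v_1=2z_j/N,\qquad t=e^{v_1},\qquad \G=\F(e^v:v\in\ker\lambda).
\]
Then $\lambda(v_1)=1$ and $e^{2z_l}=c_lt^{N_l}$, where $c_l=e^{2z_l-N_lv_1}\in\G$ and $c_j=1$. In particular, $\F_i\subset\G(t)$.

{\it Step 2: $t$ is transcendental over $\G$.} Consider a relation $\sum_{v\in W}y_ve^v=0$, with nonzero coefficients $y_v\in\F$, whose finite nonempty support $W\subset V_i$ is minimal. Fix $v_0\in W$ and put $a_v=y_v/y_{v_0}$. Divide the relation by $y_{v_0}e^{v_0}$, apply $D$, and multiply by $e^{v_0}$ to get
\[
\sum_{v\in W\setminus\{v_0\}}\big(Da_v+a_vD(v-v_0)\big)e^v=0 .
\]
By minimality, $D(v_0-v)=Da_v/a_v$ for all $v\in W$. By $(\mathrm N_i)$, each $v_0-v$ has a constant limit, so $\lambda$ is constant on $W$.

By induction on the support, every $\F$-linear relation among the $e^v$ is a sum of minimal ones. Hence, in any such relation, the terms with a given value of $\lambda$ sum to zero. Now take a polynomial equation for $t$ over $\G$. After clearing denominators, its coefficients lie in the $\F$-span of $\{e^v:v\in\ker\lambda\}$. Different powers of $t$ carry different values of $\lambda$, so all coefficients vanish.

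{\it Step 3: a pole of one unit only.} Let $\omega=\exp(\pi\sqrt{-1}/N)$, and let $\ord$ be the order of vanishing at $t=\omega$ on the rational function field $\G(t)$. The element $1+e^{2z_j}=1+t^N$ has order $1$.

For $l\in I\setminus\{j\}$, the value of $1+e^{2z_l}$ at $t=\omega$ is $1+c_l\omega^{N_l}$. The limit $\bar c_l$ of $c_l$ is positive at real points. So $1+\bar c_l\omega^{N_l}$ vanishes identically only if $\bar c_l\equiv1$ and $\omega^{N_l}=-1$. As $|N_l|\le N$, this would give $N_l=\pm N$ and $\bar z_l=\pm\bar z_j$, which is excluded. Thus $1+c_l\omega^{N_l}\ne0$ in $\M$. Since $\tanh z=1-2/(1+e^{2z})$,
\begin{equation}\label{eq:ord}
\ord\tanh z_j=-1,\qquad \ord\tanh z_l\ge0\quad\text{for }l\in I\setminus\{j\}.
\end{equation}

{\it Step 4: independence.} Suppose $a_0+\sum_l(a_l\tanh z_l+a_l'\tanh^2z_l)=0$ with coefficients in $\F$. If $I=\{l\ge1:(a_l,a_l')\ne(0,0)\}$ is nonempty, then by \eqref{eq:ord} exactly one summand has negative order, which is impossible. So $I$ is empty, and $a_0=0$.

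{\it Step 5: proof of $(\mathrm N_{i+1})$.} Let $v\in V_{i+1}$ have a nonconstant limit. Then $v=a_0+\sum_la_l\tanh z_l$ for convergent scalar sequences $a_l$, and $I=\{l\ge1:a_l\ne0\text{ in }\M\}$ is nonempty. For this $I$, \eqref{eq:ord} gives $\ord v=-1$.

The field $\G$ is $D$-stable and $Dt=(Dv_1)t$, so $D$ preserves the elements of nonnegative order. Moreover $Dv_1\ne0$ by $(\mathrm N_i)$, because $0$ is a logarithmic derivative. Write a nonzero $y\in\G(t)$ as $(t-\omega)^ay_0$ with $\ord y_0=0$. Then
\[
\frac{Dy}{y}=\frac{a\,(Dv_1)\,t}{t-\omega}+\frac{Dy_0}{y_0}.
\]
Hence $\ord(Dy/y)\ge-1$, with equality if $a\ne0$. Taking $y=v$ gives $\ord Dv=-2$. So $Dv$ is not a logarithmic derivative in $\G(t)\supset\F_i$.
\end{proof}

All hidden layers of an irreducible network are separated. For layer $1$ this is Assumption \ref{ass:irr}-(i). If layers $1,\dots,i$ are separated, then Lemma \ref{lem:ind}, applied to a constant sequence of networks with $L_\nu=\nu$, shows that $1$ and the functions $\tanh z_{i,j}$ are linearly independent over $\R$. For $i<h$, Assumption \ref{ass:irr}-(ii) then makes layer $i+1$ separated. For $i=h$, the same independence shows that the regression function is nonconstant.

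\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

\begin{proof}
The two regression functions are real analytic, so they agree on $\R^p$. Let the depths be $h\le h'$. For each $i\le h'$, list the pre-activation functions that occur in hidden layer $i$ of either network, keeping one representative of each class up to sign. For $i\ge2$, each is an affine function of the activations of the previous list. The lists therefore form the hidden layers of one network, and all of them are separated. Apply Lemma \ref{lem:ind} to this network, viewed as a constant sequence.

If $h<h'$, the coordinates of $F_\theta$ lie in $\F_h\subset\F_{h'-1}$. Since $w'_{h'+1}\ne0$, the identity
\[
(b'_{h'+1}-F_\theta)+w'_{h'+1}\tanh z'_{h'}=0
\]
contradicts Lemma \ref{lem:ind}. So $h=h'$.

Suppose $z_i=z_i'$ for some $i\ge2$, as is the case for $i=h+1$. Expand both sides in $1$ and the activations of list $i-1$, and compare coefficients. Within each network the units are distinct up to sign, and each has a nonzero outgoing column. Hence the two networks have the same units in layer $i-1$, up to order and signs. After permuting and changing signs in that layer of $\theta'$, we get $z_{i-1}=z'_{i-1}$, $w_i=w_i'$ and $b_i=b_i'$. Descending to $i=2$ proves equivalence, since $g_j$ determines $b_{1,j}$ as its limit at infinity.

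For the last assertion, remove units from $\theta'$ for as long as Assumption \ref{ass:irr} fails. No layer becomes empty, because $F_\theta$ is nonconstant. The result is irreducible, so it has as many hidden units as $\theta$. Thus nothing was removed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\begin{proof}
Suppose the theorem is false. Then there are $\varepsilon_\nu\to0$, $\theta_\nu^*\in\Theta_0$ and $\theta_\nu\in\Theta$ with
\[
\|F_{\theta_\nu}-F_{\theta^*_\nu}\|_{L^2(P_X)}\le\varepsilon_\nu,
\qquad
\tau_\nu:=d(\theta_\nu,\theta_\nu^*)>\varepsilon_\nu^{\,1-\nu\kappa(1/\varepsilon_\nu)} .
\]
Replace $\theta_\nu$ by an equivalent network so that $d_0(\theta_\nu,\theta^*_\nu)=\tau_\nu$, and pass to a subsequence along which both networks converge. The limit of $\theta_\nu^*$ is irreducible, and the two limits have the same regression function on $\cC$. By Theorem \ref{thm:id}, $\tau_\nu\to0$.

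Use $L=\log(1/\tau)$ in Appendix \ref{app:field}, and put $L'=\log(1/\varepsilon)$. We have $L'-L>\nu L'\log\log L'/\log L'$. Since $t\log\log t/\log t$ is eventually increasing, $L'-L>\nu\Lambda$, that is,
\begin{equation}\label{eq:gap}
\varepsilon/\tau\le e^{-\nu\Lambda}.
\end{equation}

Apply Appendix \ref{app:ind} to the sequence $\theta_\nu^*$, whose pre-activations and weights we denote by $z_i$ and $w_i$. Let $\dot g_j$, $\dot w_i$ and $\dot b_i$ $(i\ge2)$ be the differences between the components of $\theta_\nu$ and $\theta_\nu^*$, divided by $\tau$. Then
\begin{equation}\label{eq:norm}
\max\Big\{\max_j\sup_{\cX}|\dot g_j|,\ \max_{i\ge2}\big|[\dot w_i,\dot b_i]\big|_\infty\Big\}=1 .
\end{equation}
By \eqref{eq:trunc} applied to $\tau\dot g_j$,
\begin{equation}\label{eq:dottrunc}
\|\dot g_j-T_k\dot g_j\|_{4\rho}\le\tau .
\end{equation}
So $|T_k\dot g_j|\le2$ on $\cC$, and \eqref{eq:cube} gives $\|\dot g_j\|_1\le e^{O(k)}$. Since $\tau=e^{-L}$ is negligible, $\dot g_j\in\F_0$. Define $\dot z_1=(\dot g_1,\dots,\dot g_{m_1})^T$ and
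\begin{equation}\label{eq:lin}
\dot z_i=\dot b_i+\dot w_i\tanh z_{i-1}+w_i\big[(1-\tanh^2z_{i-1})\odot\dot z_{i-1}\big],\qquad i=2,\dots,h+1,
\end{equation}
where $\odot$ is the coordinatewise product. The coordinates of $\dot z_i$ are moderate and lie in $\F_{i-1}$.

The output of a network is a function of the finite vector consisting of its first-layer values and its later weights and biases. This function is holomorphic in a complex ball around the vector given by the limit network at $x=0$. For small $r$ and large $\nu$, the vectors of both $\theta_\nu$ and $\theta_\nu^*$ lie in the concentric ball of half the radius, for all $x\in\Delta_r$. Taylor's formula gives, coordinatewise,
\[
\big\|(F_{\theta_\nu}-F_{\theta_\nu^*})/\tau-\dot z_{h+1}\big\|_r\le\tau e^{O(k)} .
\]
The right side is negligible, so $(F_{\theta_\nu}-F_{\theta_\nu^*})/\tau$ is moderate. By \eqref{eq:gap}, Assumption \ref{ass:data}-(i) and Lemma \ref{lem:field}-(ii), it is negligible. Therefore $\dot z_{h+1}=0$ in $\M$.

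Suppose $\dot z_i=0$ in $\M$ for some $i\ge2$. Each row of \eqref{eq:lin} is then a linear relation among $1$, $\tanh z_{i-1,j}$ and $\tanh^2z_{i-1,j}$ with coefficients in $\F_{i-2}$. By Lemma \ref{lem:ind}, $\dot w_i=0$ and $(w_i)_{lj}\,\dot z_{i-1,j}=0$ for all $l,j$. Every column of $w_i$ has an entry with a nonzero limit. Hence $\dot z_{i-1}=0$, and then $\dot b_i=0$.

By descending induction, all $\dot w_i$, $\dot b_i$ and $\dot g_j$ are negligible. So are the polynomials $T_k\dot g_j$, and by \eqref{eq:bern} and \eqref{eq:dottrunc} we get $\sup_{\cX}|\dot g_j|\le1/2$ for most $\nu$. This contradicts \eqref{eq:norm}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:arch}}

Choose $r_0\ge1$ with $\cX\subset\Delta_{r_0}$.

\begin{proof}[Proof of Theorem \ref{thm:rate}-(i)]
We first bound the prediction error by a standard covering argument. By \eqref{eq:growth} and \eqref{eq:taylor} with $r=2r_0$, each $g_j$ is within $n^{-2}$ on $\cX$ of a polynomial of degree $O(\log n)$ with bounded coefficients. Rounding these $O((\log n)^p)$ coefficients and the remaining parameters to a sufficiently high power of $1/n$ shows that $(\Theta,d_0)$ has a $1/n$-net $\mathcal N$ with $\log|\mathcal N|=O((\log n)^{p+1})$.

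Let $\delta_\theta=F_\theta-F_{\theta^*}$ and $W(\theta)=\sum_{s=1}^n\big(|Y_s-F_\theta(X_s)|^2-|e_s|^2\big)$. Since $\delta_\theta$ is uniformly bounded, there is $c_1>0$ with
\[
\E\,e^{-W(\theta)/(4\sigma^2)}=\Big(\E\,e^{-|\delta_\theta(X)|^2/(8\sigma^2)}\Big)^n\le\exp\big(-c_1n\|\delta_\theta\|^2_{L^2(P_X)}\big).
\]
Apply Markov's inequality and a union bound over $\mathcal N$. Moving $\theta$ to the nearest point of $\mathcal N$ changes $W(\theta)$ by $O(1+n^{-1}\sum_s|e_s|)$, and changes $n\|\delta_\theta\|^2_{L^2(P_X)}$ by $O(1)$. So, with probability tending to one uniformly in $\theta^*$,
\begin{equation}\label{eq:basic}
W(\theta)\ge c_2n\|\delta_\theta\|^2_{L^2(P_X)}-C_2(\log n)^{p+1}\quad\text{for all }\theta\in\Theta,
\end{equation}
where $c_2,C_2>0$ are constants. As $W(\hat\theta_n)\le0$, the prediction error is at most $\varepsilon=C_3n^{-1/2}(\log n)^{(p+1)/2}$. Now apply Theorem \ref{thm:stab}, noting that $\kappa(1/\varepsilon)\sim\kappa(n)$ and $\log n=n^{o(\kappa(n))}$.
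\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}-(ii)]
Choose $a<2$ and $c'$ with $c<c'<a/4$. Let $g$ be the first of the first-layer functions of $\theta^\circ$, and put
\[
\varphi=\sinh g\cosh g,\qquad \Phi(\zeta)=e^{\gamma\sum_l\zeta_l^2}\varphi(\zeta).
\]
By \eqref{eq:growth}, there is $C_1$ with $\|\Phi\|_r\le\exp(e^{C_1r^2})$ for $r\ge1$. For small $\tau>0$, set
\[
L=\log(1/\tau),\qquad q=\lfloor aL/\log L\rfloor,\qquad u_\tau(x)=e^{-\gamma|x|^2}\,T_q\Phi(x).
\]
The Taylor coefficients of $\Phi$ are bounded by $\|\Phi\|_1$. So \eqref{eq:rkhs} gives $\|u_\tau\|_{\cH}\le e^{O(q)}q^{q/2}=\tau^{-a/2+o(1)}$, and hence $\tau\|u_\tau\|_{\cH}\to0$. By \eqref{eq:taylor} with $r=\sqrt{(\log q)/C_1}$,
\[
\sup_{\cX}|u_\tau-\varphi|\le e^q(r_0/r)^q=e^{-(1/2+o(1))\,q\log\log q}=\tau^{(a/2+o(1))\kappa(1/\tau)} .
\]

Obtain $\theta_\tau$ from $\theta^\circ$ by replacing $g$ with $g+\tau u_\tau$ and dividing the first column of $w_2$ by $1+\tau$. For small $\tau$ we have $\theta_\tau\in\Theta$ and $d_0(\theta_\tau,\theta^\circ)=O(\tau)$, so $\theta_\tau\in\Theta_0$. Since $\varphi\,(1-\tanh^2g)=\tanh g$,
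\[
\tanh(g+\tau u_\tau)=(1+\tau)\tanh g+O\big(\tau^2+\tau|u_\tau-\varphi|\big)\quad\text{on }\cX .
\]
Consequently,
\[
\sup_{\cX}|F_{\theta_\tau}-F_{\theta^\circ}|\le\tau^{1+(a/2+o(1))\kappa(1/\tau)} .
\]

On the other hand, the Frobenius norm of $w_2$, which is invariant under equivalence, changes by at least a constant multiple of $\tau$. So does the first layer, up to order and signs. Indeed, $\varphi\not\equiv0$ on $\cX$, and by Assumption \ref{ass:irr}-(i) every nontrivial signed permutation moves the first layer of $\theta^\circ$ by a fixed positive amount. In particular, $d(\theta_\tau,\theta^\circ)$ is at least a constant multiple of $\tau$.

Take $\tau=n^{-1/2+c'\kappa(n)}$. The two regression functions then differ on $\cX$ by at most
\[
n^{-1/2+(c'-a/4+o(1))\kappa(n)}=o(n^{-1/2}).
\]
So the Kullback--Leibler divergence between the two laws of the sample tends to zero, and hence so does their total variation distance. Each of the three targets differs between the two networks by more than $2n^{-1/2+c\kappa(n)}$ for large $n$. The events that an estimator is within $n^{-1/2+c\kappa(n)}$ of the one value and of the other are thus disjoint. The two error probabilities therefore sum to at least $1-o(1)$, which is Le Cam's two-point bound.
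\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arch}]
The proof of \eqref{eq:basic} does not use $\theta^*\in\Theta$, so it applies to each architecture in the list. With probability tending to one, every minimum of $W$ is thus at least $-O((\log n)^{p+1})$. The minimum for the true architecture is at most $0$, so this architecture qualifies. For any other architecture with at most as many hidden units, Theorem \ref{thm:id} and compactness bound $\|\delta_\theta\|_{L^2(P_X)}$ away from zero, uniformly in $\theta$ and $\theta^*$. By \eqref{eq:basic}, its minimum is at least a positive multiple of $n$, so it does not qualify.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bahouri et~al.(2011)]{Bahouri2011}
H.~Bahouri, J.-Y. Chemin, and R.~Danchin.
\newblock \emph{Fourier Analysis and Nonlinear Partial Differential Equations}.
\newblock Springer, 2011.

\bibitem[Bohn et~al.(2019)]{Bohn2019}
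B.~Bohn, C.~Rieger, and M.~Griebel.
\newblock A representer theorem for deep kernel learning.
\newblock \emph{Journal of Machine Learning Research}, 20(64):1--32, 2019.

\bibitem[Fefferman(1994)]{Fefferman1994}
C.~Fefferman.
\newblock Reconstructing a neural net from its output.
\newblock \emph{Revista Matem\'atica Iberoamericana}, 10(3):507--555, 1994.

\bibitem[Fukumizu(1996)]{Fukumizu1996}
K.~Fukumizu.
\newblock A regularity condition of the information matrix of a multilayer perceptron network.
\newblock \emph{Neural Networks}, 9(5):871--879, 1996.

\bibitem[Grohs and Tr\"odler(2026)]{GrohsT2026}
P.~Grohs and M.~Tr\"odler.
\newblock Full rank and stable sampling of tanh networks.
\newblock arXiv:2611.25867, 2026.

\bibitem[Kohn et~al.(2026)]{Kohn2026}
K.~Kohn, G.~L. Marchetti, A.~Massarenti, and M.~Mella.
\newblock Linear independence of polynomial compositions and identifiability of deep neural networks.
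\newblock arXiv:2608.27113, 2026.

\bibitem[Kolchin(1968)]{Kolchin1968}
E.~R. Kolchin.
\newblock Algebraic groups and algebraic dependence.
\newblock \emph{American Journal of Mathematics}, 90:1151--1164, 1968.

\bibitem[Rosenlicht(1972)]{Rosenlicht1972}
M.~Rosenlicht.
\newblock Integration in finite terms.
\newblock \emph{American Mathematical Monthly}, 79:963--972, 1972.

\bibitem[Steinwart et~al.(2006)]{Steinwart2006}
I.~Steinwart, D.~Hush, and C.~Scovel.
\newblock An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels.
\newblock \emph{IEEE Transactions on Information Theory}, 52(10):4635--4643, 2006.

\bibitem[Sun and Liang(2022)]{SunLiang2022}
Y.~Sun and F.~Liang.
\newblock A kernel-expanded stochastic neural network.
\newblock arXiv:2201.05319, 2022.

\bibitem[Sussmann(1992)]{Sussmann1992}
H.~J. Sussmann.
\newblock Uniqueness of the weights for minimal feedforward nets with a given input-output map.
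\newblock \emph{Neural Networks}, 5(4):589--593, 1992.

\bibitem[Todorov and Vernaeve(2008)]{TodorovV2008}
T.~D. Todorov and H.~Vernaeve.
\newblock Full algebra of generalized functions and non-standard asymptotic analysis.
\newblock \emph{Logic and Analysis}, 1:205--234, 2008.

\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{VlacicB2021}
V.~Vla\v{c}i\'c and H.~B\"olcskei.
\newblock Affine symmetries and neural network identifiability.
\newblock \emph{Advances in Mathematics}, 376:107485, 2021.

\bibitem[Zhang(2024)]{Zhang2024}
L.~Zhang.
\newblock Linear independence of generalized neurons and related functions.
\newblock arXiv:2410.03693, 2024.

\end{thebibliography}

\end{document}
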